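# The Limit of Task Embedded Coordinate Update: An Exact Threshold for Multivariate Non-convex Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Task embedded methods solve a coupled non-convex problem by giving each block to its own module, such as a numerical solver or a trained network. This paper determines how close any such method can come to the desired solution. The blocks are observed through Gaussian designs and a general nonlinear coupling. Their priors are arbitrary sets, constrained only by how well they can be denoised. The best worst-case error is the point reached by *exact coordinate descent on the replica potential*, a function with one scalar variable per block. A cross-fitted coordinate update attains this error while exchanging a linear number of bits. Outside a countable set of sampling ratios, any improvement requires exponentially many bits, even for modules of unlimited computing power. The threshold can lie strictly between that of message passing and that of joint estimation.

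## 1 Introduction

Many tasks in learning and imaging take the form

$$\min_{x_1,\dots,x_K}\ \sum_{k=1}^K f_k(x_k)+H(x_1,\dots,x_K),\tag{1}$$

where each $f_k$ is a non-convex prior and $H$ couples the blocks through the data. The task embedded coordinate update (TECU) of Wang, Liu, Ma and Song (2019) lets a task-specific module update each block. Their analysis concerns convergence to a critical point. Their motivation is a stronger claim, which they support by experiments: good modules lead to the *desired* solution with high probability.

This raises a question about the whole design. Suppose that every module knows its own prior perfectly and can solve any problem about its own block. When can the modules together recover the signal? The contributions are as follows.

1. We give an exact answer for Gaussian designs. It covers any fixed number of blocks, priors with no product or convex structure, and couplings that include sums and Retinex-type products.
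2. We construct a coordinate update that attains the limit. It reuses nearly all the data at every step, yet each module's input is within sublinear relative entropy of fresh data.
3. We prove an unconditional exponential lower bound beyond the limit. It applies to TECU with any block-specific modules, error criterion and update order.

### 1.1 Related Work

Proximal alternating methods converge to critical points under the Kurdyka–Łojasiewicz property (Attouch et al. 2010; Bolte, Sabach and Teboulle 2014). This does not identify the point that is reached. For convex priors and additive coupling, McCoy and Tropp (2013) found sharp recovery thresholds.

Denoising curves govern approximate message passing (Donoho, Johnstone and Montanari 2013; Metzler, Maleki and Baraniuk 2016). Its state evolution is rigorous for Lipschitz non-separable denoisers (Berthier, Montanari and Nguyen 2020; Fletcher et al. 2018), and stops at a *stationary point* of the replica potential. In several models it is optimal among first-order methods or low-degree polynomials (Celentano, Montanari and Wu 2020; Fu et al. 2026). Gupta et al. (2024) prove cryptographic hardness of posterior sampling from denoisers. These lower bounds do not cover modules that solve their sub-problems globally.

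The Bayes error is given by the *global minimizer* of the potential. This is proved for product priors (Reeves and Pfister 2019; Barbier et al. 2019) and random multilayer priors (Chen and Xia 2023). These are the closest earlier results. We show that the largest *coordinatewise minimizer* also has an exact operational meaning. For $K=1$, our theorem is a minimax form of the replica prediction for arbitrary signal classes.

The proofs borrow several ideas:

- the Hamilton–Jacobi approach to inference (Mourrat 2021) and Gaussian projection arguments (Diaconis and Freedman 1984);
- reverse hypercontractivity as a substitute for blowing up (Liu, van Handel and Verdú 2020);
- cross-fitting (Chernozhukov et al. 2018), used here as a form of the cavity method;
- information complexity for set disjointness (Bar-Yossef et al. 2004), applied to random trees in the spirit of Derrida (1985).

### 1.2 Preliminaries

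All limits are taken as $N\to\infty$, and logarithms are natural. The unknown block $x_k$ belongs to a finite set $\mathcal X_k$ of unit vectors in $\mathbb R^n$, called its *class*. The dimension $n=n(N)$ and the class sizes are unrestricted. In (1), $f_k$ is the indicator of $\mathcal X_k$ and $H$ is a data-fit term.

The data are $m=\lfloor\alpha N\rfloor$ independent rows. Row $i$ consists of independent vectors $a_{k,i}\sim\mathcal N(0,I_n)$ and an observation

$$b_i\sim W(\cdot\mid S_i),\qquad S_i=(\langle a_{k,i},x_k\rangle)_{k\le K}.$$

Here $W$ is a fixed Markov kernel into a standard Borel space. Writing $(S,B)$ for a copy of $(S_i,b_i)$, we assume only

$$I(S;B)<\infty,\qquad \kappa:=\tfrac12\min_k\mathbb E\big[\mathbb E[S_k\mid B]^2\big]>0.\tag{2}$$

A *curve* is a nonincreasing function $\mathcal E:(0,\infty)\to[0,1]$ that tends to $0$ at infinity. A sequence of classes *meets* $\mathcal E$ if, for every $s>0$, there are measurable denoisers $D$ with

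$$\limsup_N\ \max_{x\in\mathcal X}\ \mathbb E\big\|D(x+g/\sqrt{sN})-x\big\|^2\le\mathcal E(s),\qquad g\sim\mathcal N(0,I_n).$$

Fix curves $\mathcal E_1,\dots,\mathcal E_K$. For $v\in[0,1]^K$, put $G^v_k=\sqrt{1-v_k}\,S_k+\sqrt{v_k}\,\xi_k$ with independent standard Gaussians $\xi_k$. Define

$$J(v)=I(S;B\mid G^v),\qquad R_k(u)=\tfrac12\int_0^\infty(\mathcal E_k(s)-u)_+\,ds.$$

The *replica potential* is

$$\Phi_\alpha(v)=\alpha J(v)+\sum_kR_k(v_k).$$

Each $R_k$ is finite on $(0,1]$ and continuous into $[0,\infty]$. Let $M_k(v)$ be the largest minimizer on $[0,1]$ of $u\mapsto\alpha J(u,v_{-k})+R_k(u)$.

**Proposition 1.**

(a) $J$ is continuous. In each variable it is concave with slope at least $\kappa$. Its increments in one variable are nonincreasing in the others.

(b) $M_k$ is nondecreasing and upper semicontinuous. The cyclic updates $v_k\leftarrow M_k(v)$, started at $(1,\dots,1)$, decrease to the largest common fixed point $v^\star(\alpha)$. This point is nonincreasing in $\alpha$.

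All proofs are in the supplementary material.

## 2 Cross-Fitted Coordinate Update

### 2.1 Task Embedded Schemes

A *block scheme* has $K$ modules. All know the data, $W$, the curves and shared random bits. Only module $k$ knows $\mathcal X_k$. The modules take turns writing bits on a common board, and may perform any computation between turns. Finally, module $k$ outputs $\hat x_k$. The *cost* is the maximum number of bits written.

A finite-precision run of TECU with block-specific modules is a block scheme. The update and error test for block $k$ use only $f_k$, $H$ and the iterates. A module may be a network trained on $\mathcal X_k$, a global sub-problem solver, or a posterior sampler.

### 2.2 Error Control and Estimation

First consider one block. Call a kernel $Q$ from $S\sim\mathcal N(0,1)$ to a finite alphabet $\mathcal Y$ *simple* if its probabilities are bounded away from zero and $\mathbb E[S\mid Y]\not\equiv0$. Let $J_Q$ be the corresponding function $J$.

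The data $\mathcal D_{t,s}$ consist of $\lfloor tN\rfloor$ independent rows $(a_i,y_i)$ from $Q$, together with $\sqrt{sN}\,x+g$. An estimator is a randomized map $c$ from the data to the unit ball. It *reaches level $w$* when $\langle c,x\rangle\ge\sqrt{1-w}$. It is *calibrated at level $w$* if, for every $\delta>0$,

$$\max_{x\in\mathcal X}\mathbb P_x\big(|\langle c,x\rangle-\sqrt{1-w}|>\delta\big)\le e^{-\Omega(N)}.$$

In that case $\sqrt{1-w}\,c$ has squared error at most $w+o_{\mathbb P}(1)$. The estimator $c=0$ is calibrated at level $1$.

**Proposition 2.** Let $Q$ be simple. Suppose that an estimator on $\mathcal D_{t,s}$ reaches level $w$ with probability at least $e^{-o(N)}$, uniformly on $\mathcal X$. Then for all $t'>t$ and $w'\in(w,1]$, some estimator on $\mathcal D_{t',s}$ is calibrated at level $w'$.

**Proposition 3.** Let $Q$ be simple, and let the classes meet a curve $\mathcal E$ with associated function $R$. Let $u^*$ be the largest minimizer of $t_0J_Q+R$, where $t_0>0$. For all $t'>t_0$ and $w\in(u^*,1]$, some estimator on $\mathcal D_{t',0}$ is calibrated at level $w$.

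We now combine such estimators. Fix $\varepsilon>0$.

*Schedule.* Start from $w^0=(1,\dots,1)$ and cyclically replace $w_k$ by $(w_k+M_k(w))/2$, omitting steps that change nothing. By Proposition 1(b), the states decrease to a fixed point, which is at most $v^\star(\alpha)$. Stop at a state $w^{j_*}\le v^\star(\alpha)+\varepsilon/2$. All coordinates are positive. If step $j$ changes block $k=k_j$, then $w^j_k>M_k(w^{j-1})$.

*Quantizers.* A quantizer, denoted by a bar, reports a cell of a finite partition and replaces it by a uniform symbol with a small positive probability. Let $Q_j$ be the kernel from $S_k$ to

$$Y=\big(\bar B,(\bar G_l^{w^{j-1}})_{l\ne k}\big).$$

For fine quantizers, $Q_j$ is simple. By (3) below, $J_{Q_j}$ is then uniformly close to $J(\cdot,w_{-k}^{j-1})-J(0,w_{-k}^{j-1})$. We can therefore fix quantizers and $t_0<t'<\alpha$ so that Proposition 3 applies at level $w_k^j$ in every step.

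*Folds.* Split the rows into $L$ nearly equal folds, with $(1-j_*/L)\alpha>t'$.

> **Algorithm 1: Cross-Fitted Coordinate Update (CFCU)**
>
> 1. Quantize each $b_i$ to $\bar b_i$. Set $c_l^{0,E}=0$ for all blocks $l$ and all sets $E$ of folds.
> 2. For $j=1,\dots,j_*$, with $k=k_j$, and for each set $E$ of at most $j_*-j$ folds:
>    - For each fold $\ell\notin E$, every module $l\ne k$ takes $c=c_l^{j-1,E\cup\{\ell\}}$. For each row $i$ in that fold it posts the quantized value of $\langle a_{l,i},c\rangle+\sqrt{1-\|c\|^2}\,\xi$, with a fresh standard Gaussian $\xi$.
>    - Module $k$ forms the label $y_i$ from $\bar b_i$ and these symbols. It randomly shuffles the rows $(a_{k,i},y_i)$ outside $E$. It applies Proposition 3 for $Q_j$ at level $w_k^j$ and calls the result $c_k^{j,E}$.
>    - The other modules set $c_l^{j,E}=c_l^{j-1,E}$.
> 3. Module $k$ outputs $\hat x_k=\sqrt{1-w_k^{j_*}}\;c_k^{j_*,\emptyset}$.

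The cost is $O(N)$, whatever the dimension $n$. By induction, $c_l^{j,E}$ does not depend on the folds in $E$.

## 3 Theoretical Analyses

The labels given to a module depend on its own earlier messages, so its input rows are not independent. The next proposition controls this dependence.

**Proposition 4.** Run CFCU on any sequence of signals from classes that meet the curves. At step $j$, the input of each estimator has relative entropy $o(N)$ with respect to independent rows from $Q_j$. Moreover, $\langle c_l^{j,E},x_l\rangle\to\sqrt{1-w_l^j}$ in probability for every vector computed.

**Theorem 5.** Assume (2), and fix the curves and $\alpha,\varepsilon>0$.

(i) For all dimensions and all classes that meet the curves, CFCU has cost $O(N)$ and satisfies, uniformly in the signals,

$$\mathbb P\big(\|\hat x_k-x_k\|^2\le v_k^\star(\alpha)+\varepsilon\ \text{ for all }k\big)\to1.$$

(ii) Let $\alpha'>\alpha$, $n/N\to\infty$ and $\log n=o(N)$. There are $c_*>0$ and distributions on classes and signals, supported on classes that meet the curves, such that every block scheme of cost at most $e^{c_*N}$ satisfies

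$$\mathbb P\big(\|\hat x_k-x_k\|^2\le v_k^\star(\alpha')-\varepsilon\ \text{ for some }k\big)\to0.$$

Since $v^\star$ is monotone, it is continuous outside a countable set. At every continuity point, $v^\star(\alpha)$ is therefore the exact worst-case error of task embedded schemes of subexponential cost.

## 4 The Threshold for Specific Tasks

### 4.1 Demixing

Let $B=S_1+S_2+\sigma Z$ with $Z$ standard Gaussian. Then $J(v)=\frac12\log(1+(v_1+v_2)/\sigma^2)$. Take $\mathcal E_k=\mathbf 1_{(0,2]}$, a curve met by $e^N$ orthonormal vectors. Then $R_k(u)=1-u$ and the potential is concave, so each update compares two endpoints. Hence $v^\star$ jumps from $(1,1)$ to $(0,0)$ at

$$\alpha_{\rm block}=\frac{2}{\log\frac{2+\sigma^2}{1+\sigma^2}}.$$

A solver that knows both classes faces the single block $(x_1,x_2)/\sqrt2$, with curve $\mathbf 1_{(0,4]}$. By Theorem 5(i) with $K=1$, it succeeds above $\alpha_{\rm joint}=4/\log(1+2/\sigma^2)$.

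State evolution leaves $(1,1)$ only when the gradient of the potential there changes sign. This happens at $\alpha_{\rm local}=2(2+\sigma^2)$.

| $\sigma^2$ | $\alpha_{\rm joint}$ | $\alpha_{\rm block}$ | $\alpha_{\rm local}$ |
|---|---|---|---|
| $1$ | 3.64 | 4.93 | 6 |
| $0.01$ | 0.75 | 2.91 | 4.02 |
| $\to0$ | 0 | $2/\log2$ | 4 |

Thus powerful modules do pass the message passing threshold. However, splitting the problem into blocks can increase the required sample size by an unbounded factor.

### 4.2 Retinex-Type Coupling

Let $B=(\beta_1+S_1)(\beta_2+S_2)+\sigma Z$ with $\sigma>0$ and $\beta_1\beta_2\ne0$. This models a product of illumination and reflectance. The variance of $B$ is finite, $\mathbb E[S_1B]=\beta_2$ and $\mathbb E[S_2B]=\beta_1$. So (2) holds, and the limit of all task embedded schemes is found by coordinate descent on a function of two real variables.

## 5 Conclusion

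The best guarantee available from block-specific modules is given by exact coordinate descent on the replica potential. The result is a worst-case statement over priors with given denoising curves, under Gaussian designs. The modules in CFCU are not claimed to be computationally efficient. The lower bound does not cover a module that knows several priors, and Section 4.1 shows that such knowledge can help by an unbounded factor.

---

# Supplementary Material

The material is ordered as follows.

1. Standard tools.
2. Proofs of Propositions 1–3, on the potential and on a single block.
3. Proofs of Proposition 4 and Theorem 5.

## A Standard Tools

**(T1)** For probability laws $P,P'$ and an event $\mathcal A$,
$$P(\mathcal A)\log(1/P'(\mathcal A))\le\mathrm{KL}(P\|P')+\log2.$$

**(T2)** (Guo, Shamai and Verdú 2005.) For a bounded random vector $x$, the derivative in $r$ of $I(x;\sqrt r\,x+g)$ is half the minimum mean squared error (mmse). This also holds conditionally on further data, when $g$ is independent of $x$ and those data.

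**(T3)** (Borell 1982; Mossel, Oleszkiewicz and Sen 2013; see also Liu, van Handel and Verdú 2020.) On a product probability space, let $\mathsf T$ act independently on each factor in one of two ways. Either it resamples the factor with probability $1-e^{-\tau}$, or the factor is Gaussian and it runs the Ornstein–Uhlenbeck semigroup for time $\tau$. Then $\|\mathsf Tf\|_q\ge\|f\|_p$ whenever $f\ge0$, $q<p<1$ and $\tau\ge\log\frac{1-q}{1-p}$.

**(T4)** Let an array $\zeta$ over a fixed finite alphabet be exchangeable within each of $L$ folds. If fold $\ell$ has size $m_\ell$ and empirical law $\hat P_\ell$, then

$$H(\zeta)=\sum_\ell m_\ell\,\mathbb EH(\hat P_\ell)+O(\log m).$$

Indeed, there are polynomially many types, and given its types the array is uniform. From here on, $H$ denotes entropy.

## B Detailed Proofs for the Potential and a Single Block

### Proof for Proposition 1

(*Properties of $J$*) Write $S_k=\beta_k(1)$ for independent Brownian motions $\beta_k$. In the definition of $J$, we may replace $G^v$ by

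$$\mathcal G_v=\sigma\big(\beta_k(q):q\le1-v_k,\ k\le K\big).$$

Let $u<v_k$. The increments of $\beta_k$ on $[1-v_k,1-u]$ are independent of $\mathcal G_v$. So $J(v)-J(u,v_{-k})$ is their mutual information with $(B,\mathcal G_v)$. This is nonincreasing in $v_{-k}$.

Let $\bar J$ be the function obtained from a quantized output $\bar B$. Then

$$0\le J(v)-\bar J(v)=I(S;B\mid\bar B,\mathcal G_v)\le I(S;B)-I(S;\bar B).\tag{3}$$

Along suitably refined quantizers, the right side tends to $0$ and $\mathbb E[S\mid\bar B]\to\mathbb E[S\mid B]$ in $L^2$. It therefore suffices to treat a finite output with probabilities bounded below.

In that case $p_b=\mathbb P(B=b\mid\mathcal G_v)$ is $L^2$-continuous in $v$, so $J$ is continuous. As a process in $q=1-v_k<1$, it satisfies $dp_b=\zeta_b\,d\beta_k$. Here $\zeta_b$ is the spatial derivative of a solution of the backward heat equation. It is thus a martingale, with mean $\mathbb E[S_k\mathbf 1_{B=b}]$. Itô's formula gives

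$$\partial_{v_k}J=\tfrac12\sum_b\mathbb E[\zeta_b^2/p_b].$$

The function $(\zeta,p)\mapsto\zeta^2/p$ is convex. By Jensen's inequality, the right side is nondecreasing in $q$ and is at least $\frac12\mathbb E[\mathbb E[S_k\mid B]^2]$. This proves (a).

(*Properties of $M_k$*) We use an elementary comparison:

$$\text{if }\phi(u)\le\phi(u')\text{ for all }u'<u,\text{ then }u\text{ is at most the largest minimizer of }\phi.\tag{4}$$

Increasing $v_{-k}$ or decreasing $\alpha$ reduces the increments of $\alpha J(\cdot,v_{-k})$. The old value of $M_k$ then still satisfies the hypothesis of (4), so $M_k$ cannot decrease.

Under uniform convergence of the first term, limits of minimizers are minimizers. This gives upper semicontinuity. Consequently $M_k$ is continuous along decreasing sequences.

By monotonicity, the iteration decreases and stays above every fixed point. Its limit is therefore the largest fixed point. Comparing the iterations for two values of $\alpha$ proves the last claim. ∎

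### Proof for Proposition 2

We may assume $w'<1$.

(*A short list*) Fix $x$. Let $f(\mathcal D)\in[0,1]$ be the conditional probability that the given estimator reaches level $w$. Let $\mathsf T$ be as in (T3), acting on the rows and on $g$ under $\mathbb P_x$. Take $\theta>0$ with $\log\frac{1+\theta}{1-\theta}=\tau$. Applying (T3) with $p=-q=\theta$ gives

$$\mathbb E(\mathsf Tf)^{-\theta}\le1/\mathbb Ef^\theta\le e^{o(N)}.$$

So $\mathsf Tf\ge e^{-\tau N}$, except with probability $e^{-\theta\tau N+o(N)}$.

The kernel $\mathsf T$ depends on $x$, so we compare it with one that does not. The law of a row is at most $|\mathcal Y|P_{\rm u}$, where $P_{\rm u}$ draws a Gaussian $a$ and an independent uniform label. Thus the row kernel is dominated by

$$e^{-\tau}\mathrm{Id}+(1-e^{-\tau})|\mathcal Y|P_{\rm u},$$

which has mass at most $1+\tau|\mathcal Y|$. Let $\mathsf K$ apply the normalization of this kernel to every row. Let it also map $z=\sqrt{sN}x+g$ to $e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,g'$, with a fresh Gaussian $g'$.

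The Gaussian parts of $\mathsf T$ and $\mathsf K$ differ by a shift of $g'$ of squared norm $sN\tanh(\tau/2)\le\tau sN$. By Cauchy–Schwarz,

$$\mathsf Tf\le(1+\tau|\mathcal Y|)^{tN}e^{\tau sN/2}(\mathsf Kf)^{1/2}.$$

Hence $\mathsf Kf\ge e^{-C\tau N}$ outside an exponentially unlikely event, with $C$ independent of $\tau$. Run the estimator on $\lceil e^{(C+1)\tau N}\rceil$ independent draws from $\mathsf K(\mathcal D,\cdot)$. One output reaches level $w$, except with probability $e^{-\Omega(N)}$.

(*Selection and calibration*) Choose $\varphi:\mathcal Y\to\mathbb R$ with $\mathbb E[\varphi(Y)S]=1$. For a fresh row and $\|c\|\le1$, the variable $\varphi(y)\langle a,c\rangle$ has mean $\langle c,x\rangle$ and is uniformly sub-Gaussian.

Use half of the extra rows to select the list element $c$ with the largest empirical mean. If $\tau$ is a small enough constant, a union bound shows that $\langle c,x\rangle\ge\rho:=\sqrt{1-w'}$, except with probability $e^{-\Omega(N)}$.

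Use the other half to form an estimate $\hat\omega$ of $\langle c,x\rangle$, and output $c\rho/\max(\hat\omega,\rho)$. When $\hat\omega$ is accurate to within $\delta$, the overlap of the output is within $\delta$ of $\rho$. ∎

### Proof for Proposition 3

Write $J=J_Q$. Fix rationals $t_1\in(t_0,t')$ and $w_1\in(u^*,w)$. Let $p_N$ be the supremum, over estimators on $\mathcal D_{t_1,0}$, of the worst-case probability of reaching level $w_1$. By Proposition 2, it suffices to show $p_N\ge e^{-o(N)}$.

Suppose instead that $p_N\le e^{-\Omega(N)}$ along a subsequence. The classes are finite and the estimators are randomized. The minimax theorem therefore gives priors $\pi_N$ under which every estimator succeeds with probability at most $p_N$.

(*Making the prior homogeneous*) Enumerate the rational triples $(t,s,u)\in[0,\infty)^2\times[0,1]$. We process them in order, maintaining a subsequence and sets of signals of $\pi_N$-mass $e^{-o(N)}$.

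Call a triple *good* if, along a further subsequence, there are subsets of the current sets with the following properties. They have mass $e^{-o(N)}$, and some estimator on $\mathcal D_{t,s}$ reaches level $u$ with probability $e^{-o(N)}$ uniformly on them. If the triple is good, pass to that subsequence and those subsets. Otherwise call it *bad* and change nothing.

Choose increasing $N_i$ from the $i$-th subsequence so that the $i$-th set has mass at least $e^{-N_i/i}$. Condition the prior on that set, and work along this sequence.

For a bad triple, every estimator now has success probability tending to $0$. Otherwise, along a subsequence, it would succeed with probability bounded below on a set of conditional mass bounded below. That would have made the triple good.

For rational $(t,s)$, let $v(t,s)$ be the infimum of the good levels $u$. We obtain two facts.

- **(U)** For $t''>t$, calibration on $\mathcal D_{t'',s}$ is possible at every level in $(v(t,s),1]$, and at level $1$. This follows from Proposition 2.
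- **(L)** Any subspace $U$ of bounded dimension computed from $\mathcal D_{t,s}$ satisfies $\mathrm{dist}^2(x,U)\ge v(t,s)-o_{\mathbb P}(1)$. Otherwise a uniform unit vector of $U$ would reach a bad level with non-vanishing probability.

(*The information in one more row*) Given data $\mathcal D$, a new row $(a,y)$ adds the information

$$\iota=H(y\mid a,\mathcal D)-H(Y\mid S)$$

about $x$. Both $\iota$ and the mmse are nonincreasing in $t$ and $s$. For rational $(t,s)$, $v=v(t,s)$ and $t''>t$, we claim that

$$\begin{aligned}
&\liminf\iota\ge J(v),&&\liminf\mathrm{mmse}\ge v&&\text{at }(t,s),\\
&\limsup\iota\le J(v),&&\limsup\mathrm{mmse}\le v&&\text{at }(t'',s).
\end{aligned}\tag{5}$$

The bounds on the mmse follow from (U), and from (L) applied to the span of the posterior mean.

For the upper bound on $\iota$, take $c$ calibrated at a level $u>0$ allowed by (U). Put $G=\langle a,c\rangle+\sqrt{1-\|c\|^2}\,\xi$. The law of $(y,G)$ converges in total variation to that of $(Y,G^u)$. Predicting $y$ by the conditional law of $Y$ given $G^u=G$ has bounded logarithmic loss. Hence $\limsup H(y\mid a,\mathcal D)\le H(Y\mid G^u)$. Now let $u$ decrease to $v$.

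For the lower bound, let $\nu$ be the posterior of $x$. Let $U$ be spanned by the eigenvectors of $\int xx^\top d\nu$ with eigenvalue above $\delta$, and let $P$ be the projection onto $U$. The trace is $1$, so

$$\dim U\le1/\delta,\qquad\iint\big(\langle x,x'\rangle-\langle Px,Px'\rangle\big)^2d\nu\,d\nu\le\delta.$$

Put $p_y(a)=\int Q(y\mid\langle a,x\rangle)\,d\nu$. Let $\chi_y(\rho)=\mathbb E[Q(y\mid S)Q(y\mid S')]$, where $S,S'$ are standard Gaussians with correlation $\rho$. Its Hermite expansion shows that $\chi_y$ is continuous on $[-1,1]$. We have

$$\mathbb E_a\mathrm{Var}(p_y(a)\mid Pa)=\iint\big[\chi_y(\langle x,x'\rangle)-\chi_y(\langle Px,Px'\rangle)\big]d\nu\,d\nu.$$

This tends to $0$ with $\delta$, uniformly in $\nu$ and $n$. Entropy on $\mathcal Y$ is uniformly continuous, so

$$H(y\mid a,\mathcal D)+o_\delta(1)\ge H(y\mid Pa,\mathcal D)\ge H(y\mid Pa,\mathcal D,x)=H(Y\mid S)+\mathbb EJ(\mathrm{dist}^2(x,U)).$$

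Applying (L) and letting $\delta\to0$ proves (5).

(*A Hamilton–Jacobi equation*) By (T2) and $0\le\iota\le\log|\mathcal Y|$, a subsequence of $N^{-1}I(x;\mathcal D_{t,s})$ converges locally uniformly to a Lipschitz function $\mathcal I(t,s)$. Whenever the arguments are nonnegative and $h>0$,

$$\frac{\mathcal I(t,s)-\mathcal I(t-h,s)}h\ge J\Big(2\,\frac{\mathcal I(t,s+h)-\mathcal I(t,s)}h\Big),\tag{6}$$

$$\frac{\mathcal I(t+h,s)-\mathcal I(t,s)}h\le J\Big(2\,\frac{\mathcal I(t,s)-\mathcal I(t,s-h)}h\Big).\tag{7}$$

To see this, translate the forward segment by $(\eta,\eta)$ and pick a rational point in $(t,t+\eta)\times(s,s+\eta)$. By (5) at that point, (T2) and monotonicity, the translated inequality holds. Then let $\eta\to0$.

By (T2) and the denoising assumption, $\mathcal I(0,s)=\frac12\int_0^s\mathcal E^\circ$ for a nonincreasing $\mathcal E^\circ\le\mathcal E$. Put $R^\circ(u)=\frac12\int_0^\infty(\mathcal E^\circ-u)_+$ and

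$$F_u(t,s)=R^\circ(u)+tJ(u)+su/2,\qquad F=\min_{u\in[0,1]}F_u.$$

Then $F(0,s)=\mathcal I(0,s)$, with the minimum attained at $u=\mathcal E^\circ(s)$. We show that $\mathcal I=F$ everywhere.

For $u>0$, let $p\ge0$ be a supergradient of $J$ at $u$. By (7), almost everywhere,

$$\partial_t\mathcal I\le J(2\partial_s\mathcal I)\le J(u)+p(2\partial_s\mathcal I-u).$$

So the Lipschitz function $\mathcal I-F_u$ is nonincreasing in the direction $(1,-2p)$. It is nonpositive at $t=0$, hence everywhere. The case $u=0$ follows by a limit. Thus $\mathcal I\le F$.

Conversely, $\partial_tF=J(2\partial_sF)$ wherever $F$ is differentiable. Let $F^\delta(t,s)$ be the average of $F$ over $(t,s)+[0,\delta]^2$. It is $C^1$ and within $O(\delta)$ of $F$. Concavity of $J$ gives $\partial_tF^\delta\le J(2\partial_sF^\delta)$.

Take small $\epsilon,\eta>0$ with $J(2\eta)<\epsilon$. On a strip $[0,T]\times[0,\infty)$, the function $\mathcal I-F^\delta$ is bounded. So $\mathcal I-F^\delta+\epsilon t+\eta s$ attains its minimum there. If a minimizer had $t>0$, then (6) with $h\to0$ would give, at that point,

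$$\partial_tF^\delta-\epsilon\ge J\big((2\partial_sF^\delta-2\eta)_+\big)\ge J(2\partial_sF^\delta)-J(2\eta).$$

The last step uses concavity and $J(0)=0$. This contradicts the choice of $\eta$. The minimum is therefore attained at $t=0$, where the function is at least $-O(\delta)$. Letting the parameters tend to $0$ gives $\mathcal I\ge F$.

(*Conclusion*) Let $u$ minimize $t_0J+R^\circ$. By (5),

$$J(v(t_1,0))\le\frac{F(t_1,0)-F(t_0,0)}{t_1-t_0}\le J(u).$$

Since $J$ is strictly increasing, $v(t_1,0)\le u$. For $u'<u$,

$$t_0(J(u)-J(u'))\le R^\circ(u')-R^\circ(u)\le R(u')-R(u).$$

So $u\le u^*<w_1$ by (4). Hence some triple $(t_1,0,w_2)$ with $w_2<w_1$ is good. Its estimator succeeds with probability $e^{-o(N)}$ under the original prior, a contradiction. ∎

## C Detailed Proofs of the Threshold

### Proof for Proposition 4 and Theorem 5(i)

The signals are fixed. Let $X_k$ consist of the vectors $(a_{k,i})_i$ and all the randomness used by module $k$ in step 2. Then $X_1,\dots,X_K$ are independent. Let $\mu_{k,i}$ collect all symbols that module $k$ ever posts about row $i$. These take values in a fixed finite alphabet. Write $\mu_k=(\mu_{k,i})_i$.

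(*Structure of a fold*) Every symbol about fold $\ell$ uses a vector $c$ computed without that fold. Condition on the other folds, including their row-level randomness, and on the estimators' seeds and shuffles. The rows of fold $\ell$, together with their symbols, are then i.i.d. with some law $P_\ell$. Under $P_\ell$, the tuple $\mu_{k,i}$ depends only on $a_{k,i}$ and independent noise.

Unconditionally, the rows and symbols are exchangeable within each fold, because every estimator shuffles its input. Let $\zeta$ be any array of fixed finite-valued functions of the rows and their symbols. By (T4) and the law of large numbers,

$$H(\zeta)=\sum_\ell m_\ell\,\mathbb EH_{P_\ell}(\zeta_i)+o(N).\tag{8}$$

(*Little information returns to a module*) Fix $\eta>0$. Choose a coordinatewise rounding $\tilde S$ of $S$ to finitely many values, with $I(S;\bar B\mid\tilde S)\le\eta$. From here on, $\tilde S$ denotes the rounded values of all rows, and $\tilde S_k$ those of block $k$. Put $Z=(\tilde S,\bar b)$.

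The $X_k$ are independent given $\tilde S$. Therefore

$$I(X_k;Z\mid\tilde S_k)\le m\eta,\qquad I(X_k;X_{-k}\mid Z)\le m\eta,\tag{9}$$

since both are at most $I(X_1,\dots,X_K;\bar b\mid\tilde S)\le m\eta$.

The same argument for one row bounds the conditional information between $\mu_{k,i}$ and $\mu_{-k,i}$ given $Z_i$, under $P_\ell$, by $\eta$. Applying (8) to the four entropies involved gives

$$I(\mu_k;\mu_{-k}\mid Z)\le m\eta+o(N).\tag{10}$$

Let $\Pi=(\mu_k,\mu_{-k})$. The bound $I(\Pi;X_k\mid Z)\le I(X_{-k};X_k\mid Z)+H(\Pi\mid X_{-k},Z)$ can be written as

$$H(\Pi\mid Z)\le H(\Pi\mid X_k,Z)+H(\Pi\mid X_{-k},Z)+I(X_k;X_{-k}\mid Z).$$

Given $(X_k,Z)$, the symbols $\mu_{-k}$ determine $\Pi$. So the first term on the right equals $H(\mu_{-k}\mid X_k,Z)$. Likewise, the second is at most $H(\mu_k\mid Z)$. Rearranging,

$$I(X_k;\mu_{-k}\mid Z)\le I(\mu_k;\mu_{-k}\mid Z)+I(X_k;X_{-k}\mid Z).$$

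Together with (9) and (10), this yields

$$I(X_k;\bar b,\mu_{-k}\mid\tilde S_k)\le3m\eta+o(N).\tag{11}$$

(*Induction on the step*) The claim about overlaps holds at $j=0$. Assume it at $j-1$, and consider a call at step $j$ by module $k$. Let it have $m'$ rows and label array $y$.

By the induction hypothesis, the law of $(\langle a_{k,i},x_k\rangle,y_i)$ under $P_\ell$ converges in total variation, in probability, to its law under $Q_j$. Here we use that all levels $w_l^{j-1}$ are positive, so the limiting Gaussian pairs are nondegenerate. Since $Q_j$ is bounded below,

$$\mathbb E\sum_i\log\frac1{Q_j(y_i\mid\langle a_{k,i},x_k\rangle)}=m'H(Y\mid S_k)+o(N).$$

On the other hand, (11) and (8) give

$$H(y\mid X_k)\ge H(y\mid\tilde S_k)-3m\eta-o(N)\ge m'H(Y\mid S_k)-3m\eta-o(N).$$

The vectors $a_{k,i}$ have the same law in the actual and independent models. So the relative entropy in Proposition 4 is at most the difference of the last two left sides. This is at most $3m\eta+o(N)$. As $\eta$ is arbitrary, it is $o(N)$.

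For each fixed tolerance, calibration fails with probability $e^{-\Omega(N)}$ on independent rows. By (T1), it fails with probability $o(1)$ on the actual rows. This completes the induction.

Finally, $\|\hat x_k-x_k\|^2\le w_k^{j_*}+o_{\mathbb P}(1)$. The sequence of signals was arbitrary, so Theorem 5(i) follows. ∎

### Proof for Theorem 5(ii)

Put $v=v^\star(\alpha')$ and $\gamma=(\alpha'-\alpha)\kappa$.

(*Choice of rates*) Fix a block with $v_k>0$. Set $\Delta(u)=J(v)-J(u,v_{-k})$, and let $\lambda(u)$ be the length of the interval $\{s:\mathcal E_k(s)\ge u\}$. Since $v$ is a fixed point at $\alpha'$, for $u<v_k$ we have

$$\tfrac12\int_u^{v_k}\lambda=R_k(u)-R_k(v_k)\ge\alpha'\Delta(u)\ge\alpha\Delta(u)+\gamma(v_k-u).$$

As $\lambda$ is nonincreasing, $\lambda\ge2\gamma$ on $(0,v_k)$.

Choose $\eta\in(0,v_k)$ with $\alpha\Delta(\eta)+\frac\gamma2(v_k-\eta)>\alpha\Delta(0)$. Let $\tilde\lambda(u)$ be the largest multiple of $\gamma$ strictly below $\lambda(\max(u,\eta))$. This is a positive nonincreasing step function with $\tilde\lambda<\lambda$. It satisfies $\frac12\int_u^{v_k}\tilde\lambda>\alpha\Delta(u)$ for all $0\le u<v_k$.

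Write $v_k=u_0>\dots>u_d=0$, with $\tilde\lambda=s_j$ on $(u_j,u_{j-1})$. Put $h_j=u_{j-1}-u_j$ and $r_j=s_jh_j/2$. Then

$$r_1+\dots+r_j>\alpha\Delta(u_j),\qquad\mathcal E_k(s_j)\ge u_{j-1}\qquad(1\le j\le d).\tag{12}$$

If $v_k=0$, take $d=0$.

(*The classes*) Independently for each block, build a tree of depth $d$. Every node at depth $j-1$ has $\lceil e^{Nr_j}\rceil$ children. The root carries a uniform unit vector. Each other node independently draws a uniform unit vector orthogonal to those of its ancestors. A path $c_0,\dots,c_d$ defines the unit signal

$$\sqrt{1-v_k}\,c_0+\sum_{j=1}^d\sqrt{h_j}\,c_j.$$

These signals form $\mathcal X_k$. The true signal comes from a uniform leaf. We give module $k$ its whole tree and make all roots public.

There are $e^{O(N)}$ nodes and $n/N\to\infty$. So for some $\epsilon_N\to0$, with probability tending to $1$, all distinct nodes of each tree have inner products at most $\epsilon_N$ in absolute value.

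On this event the classes meet the curves. Given $z=x+g/\sqrt{sN}$, descend through the levels with $s_j<s$, each time choosing the child with the largest inner product with $z$. Output the corresponding partial sum. Uniformly in the leaf, the correct child scores $\sqrt{h_j}+o_{\mathbb P}(1)$, and all other children score at most

$$\sqrt{2r_j/s}+o_{\mathbb P}(1)=\sqrt{h_js_j/s}+o_{\mathbb P}(1).$$

So all choices are correct with probability tending to $1$. If $j$ is the first index with $s\le s_j$, the limiting risk is $u_{j-1}\le\mathcal E_k(s)$ by (12). If there is no such index, it is $0$.

Conditioning on this event changes probabilities by $o(1)$. We therefore work below with the unconditioned trees.

(*Information in the public data*) Let $\Theta$ consist of the designs, observations, roots and shared random bits. Fix $k$. Let $p_j$ be the conditional density of $b=(b_i)_i$ given the designs, the roots, and the first $j$ non-root vectors on the true path of block $k$. Densities are taken with respect to $m$ independent copies of $B$, and exist by (2). We claim that

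$$N^{-1}\log(p_j/p_0)\to\alpha\Delta(u_j)\quad\text{in probability}.\tag{13}$$

Define $q_j$ like $p_j$, but replace the measurements of each block's unrevealed part by independent Gaussians of the same variance. Then $q_j$ is a product over rows. Under the true law its factors are i.i.d., so

$$m^{-1}\log q_j\to I(S;B)-J(u_j,v_{-k}).$$

Each nonzero unrevealed part has a uniform direction $\omega$ in a subspace of dimension $n'=n-O(1)$. By data processing, $\mathbb E\log(p_j/q_j)$ is bounded by a sum of at most $K$ terms of the form

$$\tfrac m2\log(2\pi e)-\mathsf h(A\omega\mid A).$$

Here $A$ is an independent $m\times n'$ Gaussian matrix and $\mathsf h$ is differential entropy.

By rotation invariance, $\mathsf h(A\omega\mid A)=\frac12\mathbb E\log\det AA^\top+\mathsf h(\omega_1,\dots,\omega_m)$. The determinant is a product of $m$ chi-squared variables, each with at least $n'-m+1$ degrees of freedom. Its expected logarithm is thus at least $m\log(n'-m-1)$. The density of $(\omega_1,\dots,\omega_m)$ at $z$ is at most $(n'/2\pi)^{m/2}e^{-(n'-m-2)\|z\|^2/2}$. Each term is therefore at most

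$$\frac m2\log\frac{n'}{n'-m-1}+\frac{m(m+2)}{2n'}=o(N).$$

The negative part of a log-likelihood ratio has mean at most $1$. Hence $\log(p_j/q_j)=o_{\mathbb P}(N)$, and (13) follows.

(*One module cannot reveal its path*) Let each module project its output onto the unit ball and post it to accuracy $o(1)$. This adds $O(n\log n)=e^{o(N)}$ bits. The transcript $\Pi$ then has entropy at most $2e^{c_*N}$ for large $N$.

Let $P_0$ be the law of $\Pi$ given $\Theta$ when all trees are redrawn from their roots, independently of the data. Let $P_{k,j}$ be the same law, except that tree $k$ is conditioned to carry the true path down to depth $j$ at the true address. Thus $P_{k,0}=P_0$.

In the redrawn model, the vector $c_\nu$ at a depth-$j$ node $\nu$ is, given its ancestors, independent of all other nodes of depth at most $j$. The chain rule gives

$$\sum_{\nu\text{ of depth }j}I(\Pi;c_\nu\mid\text{ancestors of }\nu,\Theta)\le H(\Pi\mid\Theta).$$

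Consider the reference law under which the true path of block $k$ is independent of $\Theta$ given the roots. The address is uniform and independent. Under this law, therefore,

$$\mathbb E\,\mathrm{KL}(P_{k,j}\|P_{k,j-1})\le2e^{N(c_*-r_1-\dots-r_j)}.$$

The actual joint law of $\Theta$ and the path down to depth $j$ has density $p_j/p_0$ with respect to the reference law. By (13) and Pinsker's inequality, under the actual law,

$$\mathbb E\,\mathrm{TV}(P_{k,j},P_{k,j-1})^2\le o(1)+e^{N(\alpha\Delta(u_j)+2c_*-r_1-\dots-r_j)}.$$

By (12), this tends to $0$ for all $k$ and $j$ when $c_*$ is small enough. Let $P_k$ be the law with the whole path of block $k$ inserted. Summing over $j$ gives $\mathbb E\,\mathrm{TV}(P_k,P_0)\to0$.

(*Nor can all modules together*) Let $P$ be the actual law of $\Pi$ given $\Theta$, all true paths and their addresses. Under this conditioning the trees are independent. The inputs that produce a given transcript form a product set, so its probability is a product of one factor per module. Hence

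$$P/P_0=\prod_k(P_k/P_0)\quad\text{wherever }P_0>0.$$

For nonnegative $z_k$ we have $(1-\prod_kz_k)_+\le\sum_k(1-z_k)_+$. Integrating against $P_0$ gives

$$\mathrm{TV}(P,P_0)\le\sum_k\mathrm{TV}(P_k,P_0).$$

Up to $o(1)$ in total variation, the transcript is therefore independent of the true signals given $\Theta$.

(*The error*) Work in this conditionally independent model. There is nothing to prove if $v_k=0$. Otherwise write $x_k=\sqrt{1-v_k}\,c_0+\sqrt{v_k}\,\omega$. Given the roots, $\omega$ is uniform on the unit sphere of $c_0^\perp$, and

$$I(\omega;\Theta,\Pi\mid\text{roots})\le mI(S;B)=o(n).$$

A unit vector chosen independently of $\omega$ has absolute inner product above $\delta$ with it with probability $e^{-\Omega(n)}$. By (T1), every unit vector computed from $(\Theta,\Pi)$ thus has inner product $o_{\mathbb P}(1)$ with $\omega$. Applying this to the direction of $\hat x_k-\sqrt{1-v_k}\,c_0$ gives

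$$\|\hat x_k-x_k\|^2\ge v_k-o_{\mathbb P}(1)$$

for every $k$. ∎
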